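# Fidelity Estimation with Common Randomized Clifford Measurements: A Proof from Third Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chen, Li, and Zhu showed that common randomized measurements (CRM) with Clifford circuits estimate an infidelity $\epsilon$ to multiplicative precision using $\mathcal O(1/\epsilon)$ circuits, and using a constant number under Pauli noise. Their analysis evaluates a fourth moment of the Clifford group, which is not a 4-design. Here we show that this fourth moment reduces to a third moment, so that one substitution in the 3-design identity gives the exact variance. Pauli noise is handled by observing that a Pauli error only permutes the measurement outcomes. We recover their main variance theorem in full and lower their constant for Pauli noise from $4$ to the optimal value $(3d+2)/(d+2)$ in dimension $d$. Their circuit counts follow, with a rounding correction that is unavoidable at very small failure probability.

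*Introduction*—Changing the measurement circuit is often more expensive than repeating it. This has motivated versions of shadow estimation [1] that reuse each random circuit many times [2–4]. The CRM method [5, 6] additionally simulates each circuit on a prior state and subtracts the result from the data. Yang, Chen, Li, and Zhu [7] analyzed CRM with Clifford circuits, taking the target state as the prior. Their main result is an exact formula and a chain of bounds for the variance between circuits (their Theorem 3). From it they deduce the circuit costs for general and Pauli noise (their Theorems 4 and 5).

This variance is quartic in the measurement basis, so the 3-design property of the Clifford group appears insufficient to compute it. Chen and Zhu [4] obtained the formula without a prior from the commutant of the fourth tensor power of the Clifford group. The shorter proof in Ref. [7] expands three double sums over pairs of Pauli operators, splits them by commutation type, and matches the pieces. Pauli noise requires a further analysis of restricted fourth moments of the target state.

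In this paper we replace these calculations by two observations. First, a stabilizer state is either an eigenvector of a given Pauli operator or has zero expectation for it. The Pauli operator can therefore be absorbed into a neighboring factor, which lowers the degree from four to three. Second, a Pauli error permutes the outcomes of a stabilizer measurement, which makes its effect on the estimator quadratic.

The Supplemental Material (SM) contains complete proofs and uses no lemma from Refs. [4, 7]. Appendix A identifies the steps shared with earlier work. We do not revisit the 4-design and local-measurement benchmarks of Ref. [7].

*CRM shadow estimation*—Consider $n$ qubits, with dimension $d=2^n$. Let $\rho$ be the system state, $\sigma$ the prior state, and $O$ a traceless observable. Put $\Delta=\rho-\sigma$ and $\epsilon=1-\|\sqrt\rho\sqrt\sigma\|_1^2$. Operator norms are Schatten norms.

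For a unitary $U$ drawn from an ensemble $\mathcal U$ and a computational basis state $|s\rangle$, write
$$\langle A\rangle_s=\langle s|UAU^\dagger|s\rangle .$$
The measurement channel is $\mathcal M(A)=\mathbb E\sum_s\langle A\rangle_s\,U^\dagger|s\rangle\langle s|U$. For Hermitian $\tau$, define the random variable
$$f(O,\tau)=\sum_s\langle\mathcal M^{-1}(O)\rangle_s\langle\tau\rangle_s ,\tag{1}$$
whose mean is $\operatorname{Tr}(O\tau)$. For the Clifford group $\mathrm{Cl}_n$ we have $\mathcal M^{-1}(O)=(d+1)O$ [1].

One round draws $U$ and measures $R$ copies of $U\rho U^\dagger$, with outcomes $s_1,\dots,s_R$. It returns the unbiased estimator
$$\hat O=\frac1R\sum_{k=1}^RX_k-f(O,\sigma)+\operatorname{Tr}(O\sigma),\qquad X_k=\langle\mathcal M^{-1}(O)\rangle_{s_k}.$$

In *high-precision fidelity estimation* (HPFE), $\sigma$ is pure, $O=\sigma-\mathbb 1/d$, and $\epsilon=1-\operatorname{Tr}(\rho\sigma)>0$. The task is to estimate $\operatorname{Tr}(O\rho)$ within $r\epsilon$ with failure probability at most $\delta\in(0,1)$. The number of rounds required is the circuit cost $N_U$.

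*Variances in CRM shadow estimation*—Let $\mathbb V(O,\rho)=\operatorname{Var}X_1$ and
$$\mathbb V_*(O,\tau)=\operatorname{Var}f(O,\tau).$$
Expanding the square shows that this is the quantity defined through the cross moment operator in Ref. [7]. Given $U$, the $X_k$ are independent with mean $f(O,\rho)$. The law of total variance therefore gives
$$\mathbb V_*(O,\rho)\le\mathbb V(O,\rho),\qquad \operatorname{Var}\hat O\le\mathbb V_*(O,\Delta)+\frac{\mathbb V(O,\rho)}R .\tag{2}$$
Since $f$ is linear in $\tau$, the standard deviation $\sqrt{\mathbb V_*(O,\tau)}$ is a seminorm in $\tau$.

*CRM based on Clifford measurements*—For $P\in\{I,X,Y,Z\}^{\otimes n}$, define as in Refs. [4, 7]
$$\Xi_{\tau,O}(P)=\operatorname{Tr}(\tau P)\operatorname{Tr}(OP),\qquad \tilde\Xi_{\tau,O}(P)=\operatorname{Tr}(\tau POP).$$
We regard these functions as real vectors with $d^2$ entries. The stabilizer 2-Rényi entropy $M_2$ of a pure state $\sigma$ [8] is given by $\sum_P[\operatorname{Tr}(\sigma P)]^4=2^{-M_2}d$. Let $\chi_P=1$ if $UPU^\dagger$ is diagonal, and $\chi_P=0$ otherwise. The following lemma, proved in SM Sec. S1, is the key step.

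**Lemma 1.** *Suppose $\mathcal U=\mathrm{Cl}_n$ and $\tau$ is Hermitian. Then*
$$f(O,\tau)=\frac{d+1}d\sum_{P\ne\mathbb 1}\chi_P\,\Xi_{\tau,O}(P),\tag{3}$$
*and for every $P\neq\mathbb 1$,*
$$\mathbb E[\chi_Pf(O,\tau)]=\frac{\Xi_{\tau,O}(P)+\tilde\Xi_{\tau,O}(P)+\operatorname{Tr}(\tau O)}{d+2}.\tag{4}$$

The three terms in Eq. (4) come from the three permutations that survive in the third moment of a random state. Multiplying Eq. (3) by $f$ and averaging turns them into the three terms of the variance formula. The next theorem is Theorem 3 of Ref. [7]; it is proved in SM Sec. S2.

**Theorem 1.** *Suppose $\mathcal U=\mathrm{Cl}_n$. Then*
$$\mathbb V_*(O,\Delta)=\frac{d+1}{d(d+2)}\Big(\|\Xi_{\Delta,O}\|_2^2+\tilde\Xi_{\Delta,O}\cdot\Xi_{\Delta,O}\Big)-\frac{[\operatorname{Tr}(\Delta O)]^2}{d+2},\tag{5}$$
*and this identity holds with any Hermitian operator in place of $\Delta$. Moreover,*
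$$\mathbb V_*(O,\Delta)\le\frac2d\|\Xi_{\Delta,O}\|_2^2\le2\|\Delta\|_1^2\|O\|_2^2\le8\epsilon\|O\|_2^2 .\tag{6}$$
*If $\sigma$ is pure and $O=\sigma-\mathbb 1/d$, then*
$$\mathbb V_*(O,\Delta)\le2^{2-M_2/2}\min\{\sqrt2\,\epsilon,\ \|\Delta\|_2^2\}.\tag{7}$$

Under Pauli noise the variance is quadratic in $\epsilon$, as shown in SM Sec. S3. The bound obtained in Ref. [7] for a general Pauli channel is $4\epsilon^2$.

**Theorem 2.** *Suppose $\mathcal U=\mathrm{Cl}_n$, $\sigma$ is pure, $O=\sigma-\mathbb 1/d$, and $\rho$ is the image of $\sigma$ under a Pauli channel. Then*
$$\mathbb V_*(O,\Delta)\le\frac{3d+2}{d+2}\,\epsilon^2\le3\epsilon^2,\tag{8}$$
*and the first bound is attained for every $n$. If the channel is depolarizing, then $\mathbb V_*(O,\Delta)\le2^{1-M_2}\epsilon^2$.*

These variance bounds give the circuit costs (SM Sec. S4).

**Theorem 3.** *Suppose $\mathcal U=\mathrm{Cl}_n$ in HPFE, and let*
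$$v=\frac2R+\begin{cases}2^{2-M_2/2}\|\Delta\|_2^2&\text{for arbitrary }\rho,\\ 3\epsilon^2&\text{for Pauli noise},\\ 2^{1-M_2}\epsilon^2&\text{for depolarizing noise}.\end{cases}$$
*If $\delta\ge1/400$ or $34v\ge r^2\epsilon^2$, then*
$$N_U\le\left\lceil\frac{68\,v}{r^2\epsilon^2}\ln\frac2\delta\right\rceil .\tag{9}$$
*In the remaining case, $N_U\le2\ln(2/\delta)$.*

Equation (9) gives Theorems 4 and 5 of Ref. [7], with $3\epsilon^2$ in place of $4\epsilon^2$ for Pauli noise. Since $\|\Delta\|_2^2\le2\epsilon$, the cost for large $R$ is $\mathcal O(1/\epsilon)$ in general and $\mathcal O(1)$ for Pauli noise.

Reference [7] states Eq. (9) without a proviso. Appendix B shows that its general and depolarizing cases can then fail, so some correction is necessary. The proviso is automatic for $\delta=0.01$, the value used in that paper's figures. It is also automatic for the Pauli bound whenever $r\le10$.

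*CRM based on other measurements*—If only the two scaling laws are wanted, even Lemma 1 can be skipped. Both follow from the single-shot variance and the triangle inequality (SM Sec. S5).

**Theorem 4.** *Suppose $\mathcal U$ is an ensemble in any dimension, with $\mathcal M$ invertible, such that $\mathbb V(A,\omega)\le\kappa\|A\|_2^2$ for all traceless observables $A$ and all states $\omega$. Then*
$$\mathbb V_*(O,\Delta)\le\kappa\|\Delta\|_1^2\|O\|_2^2\le4\kappa\epsilon\|O\|_2^2 .$$
*If $\mathcal U$ consists of Clifford unitaries on qudits of prime dimension, then HPFE under Pauli (Weyl) noise satisfies $\mathbb V_*(O,\Delta)\le2\kappa\epsilon^2$.*

For the full Clifford group in odd prime local dimension $q$, Theorem 2 of Ref. [9] gives $\kappa=2q-1$. Both scaling laws therefore hold for qudits, an extension proposed in Ref. [7]. Theorem 4 is not used in the proofs of Theorems 1–3.

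*Summary*—The variance of CRM with Clifford circuits is determined by the same third-moment identity that governs ordinary Clifford shadows. Its smallness under Pauli noise comes from a symmetry of the outcome distribution. These two facts prove the main results of Ref. [7] and give the optimal constant for Pauli noise.

## Appendix A: Comparison with earlier proofs

The table compares our argument with the closest earlier one. Section numbers refer to the SM of Ref. [7].

| Step | Ref. [7] | This paper |
|---|---|---|
| Variance of one round | Multinomial moments and the cross moment operator (S2) | Law of total variance |
| Exact formula | Pair probabilities from Pauli 2-mixing, then matching of three double sums by commutation type (S8) | One substitution in the 3-design identity, with no sum over pairs |
| Pauli noise | Two lemmas on restricted fourth moments $K_\sigma(P_i,P_j)$ (S7) | Permutation of outcomes, then Eq. (5) again |

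The 3-design property is itself tied to the action of the Clifford group on Pauli pairs [10]. However, Ref. [7] already needs it for the single-shot variance, so we import nothing new.

The steps contributed here are Eq. (4), Eq. (S5), and the seminorm arguments. The rest is due to others:

- The expansion (3) is standard and appears in the proof in Ref. [7].
- The identity $\|\tilde\Xi\|_2=\|\Xi\|_2$ and the formula for $\mathbb V_*(O,\sigma)$ in Sec. S3 are from Ref. [4].
- The Hölder estimates in Sec. S2 and the depolarizing bound are from Ref. [7].
- The single-shot variance and the use of the median of means follow Refs. [1, 4].
- The Pauli diagonalization of $\mathcal M$ used in Sec. S5 is well known [12].

We reprove these facts where they are needed. A sampling variance quadratic in the infidelity also occurs in cycle benchmarking [13].

## Appendix B: Necessity of a proviso in Theorem 3

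Let the target be $|T\rangle^{\otimes n}$ with $|T\rangle=(|0\rangle+e^{i\pi/4}|1\rangle)/\sqrt2$, so that $2^{-M_2}=(3/4)^n$. Let $\rho$ be a depolarized target with $\epsilon=1/8$ or $\epsilon=1/4$. Take $r=1/4$, $R=d$, and $\delta=1/(3g)$, where $g=2^{\mathcal O(n^2)}$ is the order of $\mathrm{Cl}_n$ modulo phases.

For both the general and the depolarizing choice of $v$, we have $v\ln(2/\delta)\to0$ as $n\to\infty$. The right side of Eq. (9) thus equals $1$ for large $n$.

A single circuit is the identity with probability $1/g$, and in that event the outcomes are uniform for both states. The admissible intervals for the estimate of $\epsilon$ are $[3/32,5/32]$ and $[6/32,10/32]$, which are disjoint. Hence every estimator using one circuit fails on one of the two states with probability at least $1/(2g)>\delta$.

# Supplemental Material

In this SM we prove Lemma 1 and Theorems 1–4. Apart from elementary inequalities, we use two published facts.

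The first is the Fuchs–van de Graaf inequality $\|\Delta\|_1^2\le4\epsilon$ [11].

The second is the 3-design property [10]. For uniform $U\in\mathrm{Cl}_n$ and every $s$,
$$\mathbb E\,(U^\dagger|s\rangle\langle s|U)^{\otimes3}=\frac{\sum_{\pi\in S_3}W_\pi}{d(d+1)(d+2)},$$
where $W_\pi$ permutes the tensor factors. Pair this with $A\otimes B\otimes C$, where $A$ and $B$ are traceless and $C$ is any operator. Permutations that fix the first or second factor contribute zero, so
$$(d+1)\,\mathbb E\sum_s\langle A\rangle_s\langle B\rangle_s\langle C\rangle_s=\frac{\operatorname{Tr}(AB)\operatorname{Tr}C+\operatorname{Tr}(ABC)+\operatorname{Tr}(BAC)}{d+2}.\tag{S1}$$

We also use the expansion $A=d^{-1}\sum_P\operatorname{Tr}(AP)P$ and its consequence $\sum_P\operatorname{Tr}(AP)\operatorname{Tr}(BP)=d\operatorname{Tr}(AB)$.

## S1. Proof of Lemma 1

Up to sign, $UPU^\dagger$ is a Pauli operator, so it is either diagonal or has zero diagonal. Hence, for every operator $A$,
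$$\langle P\rangle_s\langle A\rangle_s=\chi_P\langle PA\rangle_s .\tag{S2}$$

Taking $A=\tau$ and summing over $s$ gives $\sum_s\langle P\rangle_s\langle\tau\rangle_s=\chi_P\operatorname{Tr}(P\tau)$. Expanding $O$ in $f(O,\tau)=(d+1)\sum_s\langle O\rangle_s\langle\tau\rangle_s$ now yields Eq. (3).

Taking $A=P\tau$ instead gives $\chi_P\langle\tau\rangle_s=\langle P\rangle_s\langle P\tau\rangle_s$. Therefore
$$\chi_Pf(O,\tau)=(d+1)\sum_s\langle P\rangle_s\langle O\rangle_s\langle P\tau\rangle_s ,$$
which is only cubic. Equation (S1) with $(A,B,C)=(P,O,P\tau)$ is Eq. (4). ∎

## S2. Proof of Theorem 1

Let $\tau$ be Hermitian. Abbreviate $f=f(O,\tau)$, $\Xi=\Xi_{\tau,O}$, $\tilde\Xi=\tilde\Xi_{\tau,O}$, and $t=\operatorname{Tr}(\tau O)$. Since $\Xi(\mathbb 1)=0$ and $\sum_P\Xi(P)=dt$, Lemma 1 gives
$$\mathbb Ef^2=\frac{d+1}d\sum_{P\ne\mathbb 1}\Xi(P)\,\mathbb E[\chi_Pf]=\frac{d+1}{d(d+2)}\Big(\|\Xi\|_2^2+\tilde\Xi\cdot\Xi+dt^2\Big).$$
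Subtracting $(\mathbb Ef)^2=t^2$ proves Eq. (5).

Next take $\tau=\Delta$. Expanding $O$ shows that $\tilde\Xi=H^{\otimes n}\Xi$, where $H$ is the $4\times4$ matrix with entry $1/2$ for commuting single-qubit Paulis and $-1/2$ for anticommuting ones. This matrix is orthogonal, so $\tilde\Xi\cdot\Xi\le\|\Xi\|_2^2$. That proves the first inequality in Eq. (6). The second follows from $|\operatorname{Tr}(\Delta P)|\le\|\Delta\|_1$ and $\sum_P[\operatorname{Tr}(OP)]^2=d\|O\|_2^2$. The third is the Fuchs–van de Graaf inequality.

Finally, suppose $\sigma$ is pure and $O=\sigma-\mathbb 1/d$. By the Cauchy–Schwarz inequality,
$$\|\Xi\|_2^2\le\|\Delta\|_1\sum_P|\operatorname{Tr}(\Delta P)|\,[\operatorname{Tr}(\sigma P)]^2\le2^{-M_2/2}d\,\|\Delta\|_1\|\Delta\|_2 .\tag{S3}$$
We have $\|\Delta\|_1\le2\sqrt\epsilon$ and $\|\Delta\|_2^2=2\epsilon-1+\operatorname{Tr}\rho^2\le2\epsilon$. In addition, $\Delta$ is traceless and has at most one negative eigenvalue, because $\sigma$ has rank one. Thus $\|\Delta\|_1=2|\lambda_{\min}(\Delta)|\le2\|\Delta\|_2$, and
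$$\|\Delta\|_1\|\Delta\|_2\le2\min\{\sqrt2\,\epsilon,\ \|\Delta\|_2^2\}.\tag{S4}$$
Equations (6), (S3), and (S4) give Eq. (7). ∎

## S3. Proof of Theorem 2

Write $\rho=\sum_Qp_Q\,Q\sigma Q$, where $p$ is a probability distribution on Pauli operators. Both $\Delta$ and $\epsilon$ are linear in $p$, and $\sqrt{\mathbb V_*(O,\cdot)}$ is a seminorm. It therefore suffices to prove Eq. (8) for $\rho=Q\sigma Q$.

In this case $\Delta$ is traceless, has rank at most two, and satisfies $\|\Delta\|_2^2=2\epsilon$. Hence $\|\Delta\|_1^2=4\epsilon$.

Up to phases, $UQU^\dagger$ permutes the computational basis, so $\sum_s\langle\sigma+\Delta\rangle_s^2=\sum_s\langle\sigma\rangle_s^2$. Expanding the square and using $\sum_s\langle\Delta\rangle_s=0$, we obtain
$$f(O,\Delta)=-\tfrac12f(\Delta,\Delta).\tag{S5}$$

Now apply Eq. (5) to the pair $(\Delta,\Delta)$, for which
$$0\le\Xi(P)\le\|\Delta\|_1^2=4\epsilon,\qquad\tilde\Xi(P)\le\|\Delta\|_2^2=2\epsilon,\qquad\sum_P\Xi(P)=2d\epsilon .$$
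The result is
$$\mathbb V_*(O,\Delta)=\frac14\mathbb V_*(\Delta,\Delta)\le\frac14\left[\frac{d+1}{d(d+2)}\,6\epsilon\cdot2d\epsilon-\frac{4\epsilon^2}{d+2}\right]=\frac{3d+2}{d+2}\,\epsilon^2 .$$

For $\sigma=|0\rangle\langle0|^{\otimes n}$ and $Q=X\otimes I^{\otimes(n-1)}$, we have $\epsilon=1$, with $\Xi(P)=4$ and $\tilde\Xi(P)=2$ on the support of $\Xi$. So equality holds. By linearity it persists when this error occurs with any probability.

For depolarizing noise, $\Delta=p(\mathbb 1/d-\sigma)$ and $\epsilon=pt$, where $t=1-1/d$. Since $f(O,\mathbb 1)=0$, we have $\mathbb V_*(O,\Delta)=p^2\mathbb V_*(O,\sigma)$. For $P\ne\mathbb 1$,
$$\Xi_{\sigma,O}(P)=[\operatorname{Tr}(\sigma P)]^2=\tilde\Xi_{\sigma,O}(P)+1/d .$$
With $m=2^{-M_2}\le1$, this gives $\|\Xi\|_2^2=dm-1$ and $\tilde\Xi\cdot\Xi=dm-1-t$. Equation (5) then reads
$$\mathbb V_*(O,\sigma)=\frac{2m(d+1)-4}{d+2}\le2m\,\frac{d-1}{d+2}\le2mt^2 ,$$
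where the last step uses $d\ge2$. Multiplying by $p^2$ completes the proof. ∎

## S4. Proof of Theorem 3

Put $F=1-\epsilon$. Equation (S1) with $(A,B,C)=(O,O,\rho)$ gives
$$\mathbb V(O,\rho)=\frac{d+1}{d+2}\Big[\operatorname{Tr}O^2+2\operatorname{Tr}(\rho O^2)\Big]-\Big(F-\frac1d\Big)^2=\frac{d(1+2F)}{d+2}-F^2\le2 .$$
By Eq. (2) and Theorems 1 and 2, it follows that $\operatorname{Var}\hat O\le v$ in each case.

Set $a=v/(r\epsilon)^2$ and $L=\ln(2/\delta)$. By Chebyshev's inequality, the mean of $N$ rounds errs by more than $r\epsilon$ with probability at most $a/N$.

If $\delta\ge1/400$, take the mean of $\lceil68aL\rceil$ rounds. It fails with probability at most $1/(68L)$. This is at most $\delta$, because $68\,\delta\ln(2/\delta)$ is concave and exceeds $1$ at both $\delta=1/400$ and $\delta=1$.

For arbitrary $\delta$, take the median of $K=\lfloor2L\rfloor\ge2\ln(1/\delta)$ means, each of $\lceil11a\rceil$ rounds. The median fails only if at least $K/2$ of the means fail. By a union bound, this has probability at most
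$$2^K\,11^{-K/2}\le e^{-K/2}\le\delta .$$
The number of rounds is at most $\max\{2,44a\}\,L$. This is at most $68aL$ when $34a\ge1$, and it equals $2L$ otherwise. ∎

## S5. Proof of Theorem 4

Let $\tau=\sum_i\mu_i\psi_i$ be a spectral decomposition of a Hermitian operator into pure states. The seminorm property and Eq. (2) give
$$\sqrt{\mathbb V_*(O,\tau)}\le\sum_i|\mu_i|\sqrt{\mathbb V(O,\psi_i)}\le\sqrt\kappa\,\|\tau\|_1\|O\|_2 .\tag{S6}$$
Taking $\tau=\Delta$ proves the first claim.

For the second claim, it again suffices to treat a single error, $\rho=Q\sigma Q^\dagger$. Let $\mathcal D_U$ denote dephasing in the basis $\{U^\dagger|s\rangle\}$. Then $\mathcal M=\mathbb E\,\mathcal D_U$ and $f(A,B)=\operatorname{Tr}[\mathcal M^{-1}(A)\,\mathcal D_U(B)]$.

For Clifford $U$, the map $\mathcal D_U$ either fixes or annihilates each Weyl operator. Thus $\mathcal D_U$ and $\mathcal M^{-1}$ are self-adjoint and diagonal in the Weyl basis, so they commute with each other and with conjugation by $Q$. Consequently $f$ is a symmetric bilinear form on Hermitian operators, and $f(\sigma+\Delta,\sigma+\Delta)=f(\sigma,\sigma)$.

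Since $f(\mathbb 1,\Delta)=\operatorname{Tr}\Delta=0$, Eq. (S5) holds for this ensemble too. Equation (S6) now yields
$$\mathbb V_*(O,\Delta)=\tfrac14\mathbb V_*(\Delta,\Delta)\le\tfrac\kappa4\|\Delta\|_1^2\|\Delta\|_2^2=2\kappa\epsilon^2 .\qquad∎$$
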